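# A short proof of the convex hull theorem for 3×2 Stiefel matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dodig, Stošić and Xavier proposed a semi-definite relaxation for minimizing a homogeneous quadratic function over the real 3×2 Stiefel matrices. They conjectured that its feasible set is the convex hull of the rank-one lifts of these matrices, and proved one inclusion and two cases of the other. Zhou, Chen and Xia recently proved the conjecture using conic duality and the matrix Fejér–Riesz theorem. We give a short proof of the full equality that uses neither. Its main step is the diagonalization of one unitary matrix. In exact arithmetic, the proof also recovers an optimal Stiefel matrix from any solution of the relaxation.

*MSC:* 90C22, 15A39, 90C20

*Keywords:* Quadratic programming, Semi-definite programming, Convex hull, Stiefel matrix

## 1. Introduction

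A homogeneous quadratic function of a vector $q$ is a linear function of the matrix $qq^T$. Minimizing it over a compact set therefore becomes a convex problem, once the convex hull of the feasible matrices $qq^T$ is known. This paper is about the following instance, in which $\mathsf O(3,2)=\{Q\in\mathbb R^{3\times2}:Q^TQ=I_2\}$ and $\operatorname{vec}$ stacks the columns of a matrix.

**Problem 1.** Given $C\in\mathbb R^{6\times6}$, minimize $q^TCq$ over the vectors $q=\operatorname{vec}(Q)$ with $Q\in\mathsf O(3,2)$.

Dodig, Stošić and Xavier [2] defined a set $\Sigma$ by linear matrix inequalities, showed that it contains the convex hull for Problem 1 [2, Theorem 2], and conjectured equality [2, Conjecture 3]. They proved the reverse inclusion for two families of matrices in $\Sigma$.

The equality was proved by Zhou, Chen and Xia [6]. They show that a certain constraint matrix is singular at every extreme point of $\Sigma$, and most of their work goes into this singular case. They compute the convex hull of an auxiliary "circle model" by the bipolar theorem, the matrix Fejér–Riesz theorem and a description of the quadratic forms vanishing on the model. They then transfer the result by a 6×6 congruence, comparing the dimensions of two affine spaces.

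Our proof has the same division into a singular and a nonsingular case. The complex factor $Z$, the choice of kernel vector and the bound $\operatorname{rank}X\ge3$ used below also appear in [6]. The simplification is that the singular case needs no auxiliary model, duality, polynomial factorization or dimension count. We write down three unit vectors, observe that a unitary matrix shifts each to the next, and read the convex combination off its eigenvectors. In the nonsingular case, the bound on the rank is reduced to one identity for a 2×2 determinant.

Two familiar devices are used, and both are carried out in full. Extending a shift of Gram vectors to a unitary matrix is classical in the trigonometric moment problem, and underlies Gurvits' theorem on block Toeplitz matrices [4] (see also [3]). Here we include the complex conjugate vectors in the shift, which makes the decomposition real. The perturbation at the end of Section 3.2 is the one behind the rank bound of Barvinok [1] and Pataki [5].

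Section 2 states the theorem and proves the easy inclusion. Section 3 proves the other one. Section 4 explains how to compute the decomposition, a question raised at the end of [6].

## 2. The convex hull

We write $M\succcurlyeq0$ and $M\succ0$ for positive semi-definite and positive definite matrices. A bar denotes complex conjugation, ${}^T$ the transpose, and ${}^*$ the conjugate transpose. Let

$$S=\{qq^T: q=\operatorname{vec}(Q),\ Q\in\mathsf O(3,2)\},$$

and let $\operatorname{co}(S)$ be its convex hull.

Split a real symmetric 6×6 matrix $X$ into 3×3 blocks $X_{jk}$, write $X_{12}=[b_{jk}]$, and put

$$D=[d_{jk}]=X_{11}+X_{22},\qquad v=\begin{bmatrix}b_{23}-b_{32}\\ b_{31}-b_{13}\\ b_{12}-b_{21}\end{bmatrix},\qquad L(X)=\begin{bmatrix}I_3-D&v\\ v^T&1\end{bmatrix}.$$

The set $\Sigma$ of [2] consists of those $X$ for which $X\succcurlyeq0$, $L(X)\succcurlyeq0$ and

$$\operatorname{Tr}X_{11}=\operatorname{Tr}X_{22}=1,\qquad \operatorname{Tr}X_{12}=0. \tag{1}$$

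It is convex and compact. The matrix $L(X)$ is positive semi-definite, or definite, exactly when the same holds for its Schur complement

$$\Phi(X)=I_3-D-vv^T.$$

Suppose that $X\in S$ comes from a Stiefel matrix with columns $a,b$. Then $X\succcurlyeq0$, the equations (1) hold, and $v=a\times b$. As $a,b,v$ is an orthonormal basis, $\Phi(X)=I_3-aa^T-bb^T-vv^T=0$. Hence $S\subset\Sigma$, and so $\operatorname{co}(S)\subset\Sigma$. This observation from [2] is one half of the theorem.

**Theorem 2** (conjectured in [2], proved in [6]). *We have $\operatorname{co}(S)=\Sigma$. Consequently, for every $C$ the optimal value of Problem 1 is $\min_{X\in\Sigma}\operatorname{Tr}(CX)$.*

## 3. Proof of the reverse inclusion

Let $X\in\Sigma$, and write $\Phi=\Phi(X)$. We prove that $X\in\operatorname{co}(S)$ by induction on $r=\operatorname{rank}X$. Section 3.1 treats singular $\Phi$ for every $r$, without the induction hypothesis. Section 3.2 shows that this covers $r\le2$, and gives the induction step.

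Factor

$$X=YY^T,\qquad Y=\begin{bmatrix}A\\ B\end{bmatrix},\qquad A,B\in\mathbb R^{3\times r},$$

and let $z_1^T,z_2^T,z_3^T$ be the rows of $Z=A+iB$. Since $D=AA^T+BB^T$ and $X_{12}=AB^T$, we have

$$\|z_j\|^2=d_{jj},\quad z_1^*z_2=d_{12}+iv_3,\quad z_2^*z_3=d_{23}+iv_1,\quad z_3^*z_1=d_{13}+iv_2. \tag{2}$$

Also, (1) gives $\operatorname{Tr}D=2$ and

$$z_1^Tz_1+z_2^Tz_2+z_3^Tz_3=\operatorname{Tr}X_{11}-\operatorname{Tr}X_{22}+2i\operatorname{Tr}X_{12}=0. \tag{3}$$

We are free to rotate, that is, to replace $A,B$ by $PA,PB$ with $P\in SO(3)$. Indeed, $v$ is the sum of the cross products of corresponding columns of $A$ and $B$, so $Z,v,\Phi$ become $PZ,Pv,P\Phi P^T$. Thus both $S$ and $\Sigma$ are preserved.

### 3.1. Case $\det\Phi=0$

There is a unit vector $u\in\ker\Phi$ with $|u^Tv|<1$. If $\|v\|<1$, any unit vector in the kernel will do. Otherwise $\operatorname{Tr}\Phi=1-\|v\|^2\le0$, so $\Phi=0$ and we take $u\perp v$.

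Rotate $u$ to $e_3=[0\ 0\ 1]^T$ and put $t=v_3\in(-1,1)$. The equations $\Phi e_3=0$ and $\operatorname{Tr}D=2$ give

$$d_{13}=-tv_1,\qquad d_{23}=-tv_2,\qquad d_{33}=1-t^2,\qquad d_{11}+d_{22}=1+t^2.$$

By (2), therefore,

$$\|z_1\pm iz_2\|^2=(1\mp t)^2,\qquad z_3^*(z_1\pm iz_2)=(1\mp t)(\pm v_1+iv_2).$$

It follows that

$$x=\frac{z_1+iz_2}{1-t},\qquad y=\frac{z_3}{\sqrt{1-t^2}},\qquad w=-\frac{z_1-iz_2}{1+t}$$

are unit vectors, and that $x^*y$ and $y^*w$ both equal $\alpha=(v_1-iv_2)/\sqrt{1-t^2}$. Equation (3) says that $x^Tw=y^Ty$. Call this number $\beta$, and put $\gamma=x^Ty$ and $\delta=y^Tw$. The two lists

$$(x,\ y,\ \bar w,\ \bar y)\qquad\text{and}\qquad(y,\ w,\ \bar y,\ \bar x) \tag{4}$$

then have the same Gram matrix, namely

$$\begin{bmatrix}1&\alpha&\bar\beta&\bar\gamma\\ \bar\alpha&1&\bar\delta&\bar\beta\\ \beta&\delta&1&\alpha\\ \gamma&\beta&\bar\alpha&1\end{bmatrix}.$$

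So sending the first list to the second defines an isometry between their spans, which extends to a unitary matrix $U\in\mathbb C^{r\times r}$. Conjugating $U\bar w=\bar y$ and $U\bar y=\bar x$, and using $\bar U^{-1}=U^T$, we obtain

$$Ux=U^Tx=y,\qquad Uy=U^Ty=w. \tag{5}$$

Let $h$ be an eigenvector of $U$ with eigenvalue $\lambda$. Then $h^TU^T=\lambda h^T$ and, since $U$ is unitary, $h^*U=\lambda h^*$. By (5), the equations

$$g^Ty=\lambda\, g^Tx,\qquad g^Tw=\lambda\, g^Ty$$

hold for $g=h$ and for $g=\bar h$. Being linear in $g$, they also hold for $g=\operatorname{Re}h$ and $g=\operatorname{Im}h$. For each of these two real vectors,

$$\|Ag\|^2-\|Bg\|^2+2i\,(Ag)^T(Bg)=\sum_{j=1}^3(g^Tz_j)^2=(1-t^2)\left[(g^Ty)^2-(g^Tx)(g^Tw)\right]=0.$$

Thus $Ag$ and $Bg$ are orthogonal and have the same length. In other words, $(Yg)(Yg)^T$ is $\|Ag\|^2$ times a matrix from $S$.

Now take an orthonormal basis $h_1,\dots,h_r$ of eigenvectors of $U$, and let $g_1,\dots,g_{2r}$ be their real and imaginary parts. The real part of $\sum_jh_jh_j^*=I_r$ reads $\sum_kg_kg_k^T=I_r$. Hence

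$$X=\sum_{k=1}^{2r}(Yg_k)(Yg_k)^T,\qquad \sum_{k=1}^{2r}\|Ag_k\|^2=\operatorname{Tr}X_{11}=1, \tag{6}$$

and $X\in\operatorname{co}(S)$.

### 3.2. Case $\Phi\succ0$

We first show that $r\ge3$. Otherwise $c^TZ=0$ for some nonzero $c\in\mathbb C^3$. Rotate so that $\operatorname{Re}c$ and $\operatorname{Im}c$ are both orthogonal to $e_3$. Then $z_1$ and $z_2$ are linearly dependent, so their Gram determinant vanishes. By (2) and $\operatorname{Tr}D=2$,

$$0=d_{11}d_{22}-d_{12}^2-v_3^2=\det\begin{bmatrix}1-d_{11}&-d_{12}\\ -d_{12}&1-d_{22}\end{bmatrix}+(1-d_{33}-v_3^2).$$

The two terms on the right are principal minors of the positive definite matrices $I_3-D=\Phi+vv^T$ and $\Phi$. Both are positive, a contradiction.

The real symmetric $r\times r$ matrices therefore form a space of dimension at least 6. Choose $K\ne0$ in this space such that $H=YKY^T$ satisfies the three linear equations

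$$\operatorname{Tr}H_{11}=\operatorname{Tr}H_{22}=\operatorname{Tr}H_{12}=0.$$

Since $Y$ has full column rank, $H\neq0$, and the matrix $X_s=X+sH=Y(I_r+sK)Y^T$ lies in $\Sigma$ exactly when

$$I_r+sK\succcurlyeq0\qquad\text{and}\qquad\Phi(X_s)\succcurlyeq0. \tag{7}$$

As $\Sigma$ is compact and convex, these real numbers $s$ form a compact interval containing 0. At each endpoint one of the two matrices in (7) is singular, because positive definiteness is an open condition. If it is the first, then $\operatorname{rank}X_s<r$ and the induction hypothesis applies. If it is the second, Section 3.1 applies. So $X$ lies on a segment with both ends in $\operatorname{co}(S)$, and Theorem 2 is proved. □

## 4. Application to Problem 1

In exact arithmetic, Section 3 is a finite procedure for writing a given $X\in\Sigma$ as a convex combination of matrices from $S$.

If $\Phi(X)$ is singular, we form $U$ from (4), diagonalize it, and use (6). If not, we find $K$ and repeat the procedure at the two ends of the segment. These ends correspond to the roots of $\det(I_r+sK)\det L(X_s)$ nearest to 0 on either side. Both matrices are affine in $s$ and positive definite at $s=0$, so the roots come from symmetric eigenvalue problems. An end that has to be split again has smaller rank, and no matrix of rank below 3 is split. There are thus at most four levels of splitting.

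Finally, let $X$ minimize $\operatorname{Tr}(CX)$ over $\Sigma$. Since $S\subset\Sigma$ and the cost is linear, every matrix from $S$ that occurs with positive weight in the decomposition is also a minimizer. The corresponding Stiefel matrices solve Problem 1, whatever the rank of $X$.
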